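\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\usepackage[skip=7pt,indent=0pt]{parskip}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}[section]
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\ip}[2]{\langle #1|#2\rangle}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathop{\mathbb{E}}\nolimits}
\renewcommand{\Pr}{\mathop{\mathbb{P}}\nolimits}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\dtr}{\mathrm{D}_{\mathrm{tr}}}
\newcommand{\SWAP}{\mathsf{SWAP}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calC}{\mathcal{C}}
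\newcommand{\calE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}

\title{\large\bf An efficient algorithm for locating unentanglement\\ with $\widetilde O(n+1/\epsilon^2)$ copies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
In the hidden cut problem one receives copies of an $n$-qubit pure state which factors across an unknown partition of its qubits, each factor being $\epsilon$-far from factoring further, and must find the partition. Bouland, Giurgic\u{a}-Tiron and Wright solved it in polynomial time with $O(n/\epsilon^2)$ copies, by a reduction to the Abelian state hidden subgroup problem. For that more general problem the product of the two parameters is now known to be necessary. We show that for hidden cuts the product can be replaced by a sum. We give a polynomial-time algorithm which uses $O(n+\epsilon^{-2}\log n\log\log n)$ copies, measured non-adaptively, two at a time, in constant depth. For $\epsilon\le1/2$ we prove that every algorithm needs $\Omega(n/\log n+\epsilon^{-2}\log n)$ copies. When $\epsilon\le n^{-1/2-\kappa}$ for a constant $\kappa>0$, our algorithm uses $O(\epsilon^{-2}\log n)$ copies, which is optimal. The same upper bounds hold for testing whether a pure state has a product cut or is $\epsilon$-far from all states that do. The algorithm stops Fourier sampling early, extracts a partition across which the state is nearly product, and merges its parts by solving classical group synchronization problems.
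\end{abstract}

\section{Introduction}

The SWAP test decides whether a pure state is product or $\epsilon$-far from product across a given cut using $O(1/\epsilon^2)$ copies. Bouland, Giurgic\u{a}-Tiron and Wright \cite{BGW} asked how hard it is to \emph{find} such a cut among the exponentially many candidates. We use the version of their problem which allows any number of factors.

\begin{definition}[Hidden cut problem \cite{BGW}]\label{def:cut}
Let $\ket\psi=\bigotimes_{C\in\calC}\ket{\phi_C}$ be an $n$-qubit state, where $\calC$ is an unknown partition of $[n]$. It is promised that each $\ket{\phi_C}$ has trace distance at least $\epsilon$ from every pure state that is product across a nontrivial bipartition of $C$. Given $\epsilon$ and copies of $\ket\psi$, the task is to output $\calC$. An instance is \emph{balanced} if $\calC$ consists of two sets of size $n/2$.
\end{definition}

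The main theorem of \cite{BGW} is a polynomial-time algorithm using $O(n/\epsilon^2)$ copies. The same number of copies appeared earlier in the inefficient tester of Harrow, Lin and Montanaro \cite{HLM} for the associated decision problem, for which Jones and Montanaro \cite{JM} proved a lower bound of $\Omega(n/\log n)$. Hinsche, Eisert and Carrasco \cite{HEC} kept the bound $O(n/\epsilon^2)$ while reducing the circuits to constant depth on two copies.

Both efficient algorithms treat the problem as an Abelian state hidden subgroup problem (StateHSP) over $\Z_2^n$ with gap $\epsilon^2$. Liu, Carrasco, Eisert and Bellante \cite{LCEB} recently determined the complexity of Abelian StateHSP. Their upper bound gives $O((n-|\calC|+1)/\epsilon^2)$ copies for hidden cuts. Their lower bound shows that $\Omega(n/\epsilon^2)$ copies are needed for general StateHSP instances with the group, subgroup size and gap of a balanced hidden cut.

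These results suggest that each of the $n$ bits describing the cut must be paid for with $1/\epsilon^2$ copies. Our main result is that this is not the case. Throughout, $n\ge4$ and $\log$ is to base two.

\begin{theorem}[Hidden cut algorithm]\label{thm:main}
There is a quantum algorithm running in time $\mathrm{poly}(n,1/\epsilon)$ which solves the hidden cut problem with probability at least $0.9$ using
\[
O\!\left(n+\frac{\log n\,\log\log n}{\epsilon^2}\right)
\]
copies. If $\epsilon\le n^{-1/2-\kappa}$ for a constant $\kappa>0$, it uses only $O(\epsilon^{-2}\log n)$ copies. Its quantum part consists of repeating one fixed constant-depth measurement on two copies, without ancillas.
\end{theorem}

For constant $\epsilon$ this is the previous bound $O(n)$, and it is asymptotically smaller than $n/\epsilon^2$ whenever $\epsilon=o(1)$. At $\epsilon=n^{-1/2}$, for example, the number of copies falls from $O(n^2)$ to $O(n\log n\log\log n)$. As usual, a majority vote over $O(\log(1/\delta))$ runs lowers the failure probability to $\delta$. Neither term can be improved much.

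\begin{theorem}[Lower bound]\label{thm:lower}
Let $0<\epsilon\le1/2$ and let $n$ be even and sufficiently large. Any algorithm which solves all balanced instances with probability at least $2/3$ needs
\[
\Omega\!\left(\frac n{\log n}+\frac{\log n}{\epsilon^2}\right)
\]
copies, even with collective measurements and unlimited computation.
\end{theorem}

The first term is the search analogue of the bound of \cite{JM}; our contribution is the second. For $\epsilon\le1/2$, the two theorems determine the copy complexity jointly in $n$ and $\epsilon$ up to a factor $O(\log n)$. For $\epsilon\le n^{-1/2-\kappa}$ they show that it is $\Theta(\epsilon^{-2}\log n)$.

The algorithm has two further consequences. The first improves the $O(n/\epsilon^2)$ tester of \cite{HLM}. It needs no promise about the factors.

\begin{corollary}[Testing for a cut]\label{cor:test}
With the resources of Theorem~\ref{thm:main}, one can decide with probability at least $0.9$ whether an $n$-qubit pure state is product across some nontrivial bipartition or is $\epsilon$-far from all such states.
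\end{corollary}

The second concerns the query model of \cite{LCEB}, whose algorithm finds a balanced cut with $O(n/\epsilon)$ queries.

\begin{corollary}[State-preparation queries]\label{cor:query}
Given a unitary which prepares $\ket\psi$, and its inverse, the hidden cut problem can be solved with probability at least $0.9$ in time $\mathrm{poly}(n,1/\epsilon)$ using $O(n+\epsilon^{-1}\sqrt n\log n)$ queries.
\end{corollary}

Two other recent papers treat neighboring questions. Simidzija et al.\ \cite{SKZDS} give heuristics for finding weakly entangled cuts. Cohen \cite{Coh} learns the tree of a tree tensor network with a number of copies logarithmic in $n$ and inverse in a gap parameter, and proves a matching lower bound. That learner tests unions of a bounded number of clusters. Such tests do not find a balanced hidden cut, since no nonempty set of fewer than $n/2$ qubits is unentangled.

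\subsection{Stopping Fourier sampling early}

We use the same measurement as \cite{HEC}: a SWAP test on each pair of corresponding qubits in two copies of the state. This is the product test of Harrow and Montanaro \cite{HM} with all outcomes recorded, and the two-copy case of the circuit of \cite{BGW}. The outcome $Y\in\Z_2^n$ has even weight on each factor. The earlier algorithms collect samples until their nullspace is spanned by the factors.

That stopping rule is expensive. If the two factors of a balanced instance equal $\sqrt{1-\epsilon^2}\ket{0\cdots0}+\epsilon\ket{1\cdots1}$, then $Y\ne0$ with probability $O(\epsilon^2)$. Collecting $n-2$ linearly independent samples then takes $\Omega(n/\epsilon^2)$ copies.

We stop after $O(n+\epsilon^{-2})$ samples, when the nullspace may still contain exponentially many false cuts. With high probability, every surviving cut is weakly entangled. We prove that the state is then close to a product across \emph{all of these cuts simultaneously}, with a loss independent of $n$ (Lemma~\ref{lem:atoms}). Their common refinement $\calP$ is thus a partition whose parts lie inside factors, and on which a fresh sample usually has even weight on every part.

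\subsection{Merging parts by synchronization}

It remains to decide which parts of $\calP$ belong together. When a sample is odd on several parts, they usually belong to one factor. Sometimes, however, two factors produce odd parts in the same sample. These coincidences can be far more frequent than the events of probability about $\epsilon^2$ which connect the two sides of a weak internal cut, and one wrong merge loses the answer.

We neutralize them by symmetry. Arrange the samples in blocks indexed by a group $G=\Z_2^k$, and give each part a random offset in $G$ which shifts its outcomes within every block. Ask a solver to recover the offsets, up to a common shift, from the fact that parts tend to be odd together. This is a group synchronization problem (see, e.g., \cite{AMMSS}), which we solve approximately by Goemans--Williamson rounding \cite{GW}.

Different factors have independent outcomes, so no solver can find the relative offset of two parts in different factors with probability other than $1/|G|$. On the other hand, the solver does recover the relative offsets of most pairs which are odd together. A vote among independent runs therefore yields many merges, all of them correct with high probability.

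Each round of merging halves our bound on the expected number of odd parts, much as in Bor\r{u}vka's algorithm, and $O(\log n)$ rounds suffice. As odd parts become rarer we can enlarge $G$, which reduces the number of votes needed. The resulting harmonic sum accounts for the factor $\log\log n$.

\subsection{Outline of the paper}

Section~\ref{sec:prelim} collects preliminaries. Section~\ref{sec:atoms} analyzes the nullspace at the early stopping time. Section~\ref{sec:alg} develops the merging procedure and proves Theorem~\ref{thm:main}. Section~\ref{sec:lower} proves Theorem~\ref{thm:lower}, Section~\ref{sec:cor} proves the corollaries, and Section~\ref{sec:disc} lists open questions.

\section{Preliminaries}\label{sec:prelim}

\subsection{Partitions and distances}

We identify subsets of $[n]$ with vectors in $\Z_2^n$, and write $\psi_S$ for the reduced state on $S$. The trace distance of pure states is $\dtr(a,b)=(1-|\ip ab|^2)^{1/2}$. For a partition $\calP$ of $[n]$, let $d(\calP)$ be the least trace distance from $\ket\psi$ to a pure state that is product across $\calP$. We abbreviate $d(\{S,\overline S\})$ to $d(S)$, which is zero for a trivial cut. By the Schmidt decomposition,
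\begin{equation}\label{eq:schmidt}
d(S)^2=1-\lambda_{\max}(\psi_S)\le1-\Tr\psi_S^2 .
\end{equation}

A pure state which is product across two partitions is product across their common refinement. Hence every pure state has a unique finest product partition $\calC$, whose members we call \emph{factors}. Under the promise, this is the partition in Definition~\ref{def:cut}. A partition is \emph{valid} if each of its parts is contained in a factor. In what follows the promise is assumed only where we say so, and we set
\[
\gamma=\epsilon^2/2 .
\]

\subsection{Two-copy samples}

Let $\SWAP_i$ exchange the $i$-th qubits of two copies of $\ket\psi$. A \emph{sample} is the string $Y\in\Z_2^n$ obtained by measuring these commuting operators, with $\SWAP_i$ giving the eigenvalue $(-1)^{Y_i}$. The $-1$ eigenspace is spanned by the singlet, so a Bell measurement on each pair of qubits produces a sample in constant depth without ancillas.

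Call $S$ \emph{odd} in $Y$ if $S\cdot Y=1$, and let $p(S)$ be the probability of this event. For a partition $\calP$, let $T=T_\calP(Y)\subseteq\calP$ be the set of odd parts, and define
\[
q(\calP)=\Pr[T\ne\varnothing],\qquad \Delta(\calP)=\E|T|=\sum_{A\in\calP}p(A).
\]
Clearly $q(\calP)\le\Delta(\calP)\le n\,q(\calP)$. Merging parts cannot increase $q$, because a union of even parts is even. The following properties are standard \cite{HM,BGW}.

\begin{fact}\label{fact:basic}
For every pure state $\ket\psi$:
\begin{enumerate}
\item[(a)] $p(S)=(1-\Tr\psi_S^2)/2$, and hence $d(S)^2\le2p(S)$.
\item[(b)] The restrictions of $Y$ to the factors are independent, and each has even weight. In particular, $|T|$ is always even.
\item[(c)] Under the promise, $p(A)\ge\gamma$ for every nonempty proper subset $A$ of a factor.
\item[(d)] $q(\calP)\le2d(\calP)^2$ for every partition $\calP$.
\end{enumerate}
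\end{fact}

\begin{proof}
The operator $\SWAP_S=\prod_{i\in S}\SWAP_i$ takes the value $(-1)^{S\cdot Y}$ and has expectation $\Tr\psi_S^2$. With \eqref{eq:schmidt}, this gives (a). Both the state and the measurement are tensor products over the factors, and $p(C)=0$ for a factor $C$, which gives (b). For (c), apply \eqref{eq:schmidt} to the factor containing $A$. For (d), the event $T=\varnothing$ corresponds to the projector $\prod_{A\in\calP}(I+\SWAP_A)/2$. This projector fixes $\ket a^{\otimes2}$ whenever $\ket a$ is product across $\calP$. Taking the closest such state gives $1-q(\calP)\ge|\ip a\psi|^4=(1-d(\calP)^2)^2$.
\end{proof}

\subsection{Two classical tools}

The first tool is the rounding algorithm of Goemans and Williamson, applied to nearly satisfiable systems. We recall the short derivation of the form we need.

\begin{fact}[\cite{GW}]\label{fact:gw}
Consider equations $x_A+x_B=b_e$ over $\Z_2$, with rational weights $\omega_e\ge1/n$ of total at most $W$. Suppose some assignment violates weight at most $W'$. There is a randomized polynomial-time algorithm, given only the system and $n$, whose output violates expected weight at most $\sqrt{2WW'}$.
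\end{fact}

\begin{proof}
If the system is satisfiable, solve it exactly. Otherwise $W'\ge1/n$. The semidefinite relaxation minimizes $\sum_e\omega_e\sin^2(\theta_e/2)$ over unit vectors $v_A$, where $\theta_e$ is the angle between $v_A$ and $(-1)^{b_e}v_B$. Solving it to additive error $1/n$ gives value at most $2W'$. Rounding by a random hyperplane violates $e$ with probability $\theta_e/\pi\le\sin(\theta_e/2)$. Now apply Cauchy--Schwarz.
\end{proof}

The second tool is the pair of basic inequalities for Rademacher averages. Below, $\sigma_1,\dots,\sigma_N$ are independent uniform signs.

\begin{fact}[{\cite[Lemmas 26.2 and 26.9]{SB}}]\label{fact:rad}
(a) If $T,T_1,\dots,T_N$ are i.i.d.\ and $\mathcal F$ is a finite family of bounded real functions, then
\[
\E\max_{f\in\mathcal F}\Big(\E f(T)-\frac1N\sum_tf(T_t)\Big)\le\frac2N\,\E\max_{f\in\mathcal F}\sum_t\sigma_tf(T_t).
\]
(b) If $\mathcal U\subset\mathbb R^N$ is finite and $\varphi_1,\dots,\varphi_N$ are $1$-Lipschitz, then
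\[
\E\max_{u\in\mathcal U}\sum_t\sigma_t\varphi_t(u_t)\le\E\max_{u\in\mathcal U}\sum_t\sigma_tu_t.
\]
\end{fact}

\section{From the nullspace to a nearly product partition}\label{sec:atoms}

Let $V$ be a subspace of $\Z_2^n$. Its \emph{atoms} are the classes of qubits that no set in $V$ separates. They form a partition of $[n]$, which can be read off from any basis of $V$.

\begin{lemma}[Weakly entangled subspaces]\label{lem:atoms}
Let $\eta\le1/225$, and suppose $p(S)\le\eta$ for every $S\in V$. Then the partition $\calP$ into atoms of $V$ satisfies $d(\calP)\le3\sqrt\eta$ and $q(\calP)\le18\eta$.
\end{lemma}

We add the basis vectors of $V$ one at a time. The first fact below shows that one step increases the distance by at most a constant factor. The second brings it back down, so that the errors do not accumulate.

\begin{fact}\label{fact:refine}
Let $\calP\wedge S$ be the common refinement of $\calP$ and $\{S,\overline S\}$. Then $d(\calP\wedge S)\le2d(\calP)+d(S)$.
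\end{fact}

\begin{proof}
Let $\ket a=\bigotimes_{A\in\calP}\ket{a^A}$ attain $d(\calP)$ and let $\ket b$ attain $d(S)$. Replace each $\ket{a^A}$ by its normalized leading Schmidt term across $(A\cap S,A\setminus S)$. The resulting state $\ket{a'}$ is product across $\calP\wedge S$. Largest eigenvalues multiply under tensor products, so $|\ip a{a'}|^2=\lambda_{\max}(a_S)\ge|\ip ab|^2$. Thus $\dtr(a,a')\le\dtr(a,b)\le d(\calP)+d(S)$, and one more triangle inequality finishes the proof.
\end{proof}

The next proof starts, as in the analysis of the product test \cite{HM}, by expanding around a closest product state. Random coarsenings of a partition are also used to study product overlap in \cite{BHN}. Here the cuts are restricted to a given subspace.

\begin{fact}\label{fact:local}
Suppose $p(S)\le\eta$ for every $S\in V$, and let $\calP$ be the partition into atoms of $V$. If $d(\calP)\le1/2$, then $d(\calP)\le3\sqrt\eta$.
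\end{fact}

\begin{proof}
Write $d=d(\calP)$ and assume $d>0$. Choose bases for the atoms so that a closest product state is $\ket{\mathbf 0}=\bigotimes_A\ket0_A$, and expand
\[
\ket\psi=\alpha\ket{\mathbf 0}+\sum_{\varnothing\ne J\subseteq\calP}\xi_J,\qquad \alpha=\sqrt{1-d^2},\qquad\sum_J\|\xi_J\|^2=d^2 .
\]
Here $\xi_J$ is the component in which the atoms in $J$ are orthogonal to $\ket0$ and the other atoms equal $\ket0$. We have $\xi_{\{A\}}=0$ for each $A$. Otherwise, normalizing $\alpha\ket{\mathbf 0}+\xi_{\{A\}}$ would give a closer product state.

For distinct atoms $A,B$, the indicator that $S$ separates them is a nonzero linear functional of $S\in V$. A uniformly random $S\in V$ therefore splits each $J$ with $|J|\ge2$ with probability at least $1/2$. Fix $S\in V$ for which the split components have total squared norm at least $d^2/2$. The coefficient matrix of $\ket\psi$ across $(S,\overline S)$, with the all-zero row and column first, has the form
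\[
M=\begin{pmatrix}\alpha&v^{\mathsf T}\\u&X\end{pmatrix},\qquad\|X\|_F^2\ge\frac{d^2}2,\qquad\|u\|^2+\|v\|^2\le\frac{d^2}2 .
\]
If $\lambda_i$ are the eigenvalues of $\psi_S=MM^\dagger$, then $p(S)=\sum_{i<j}\lambda_i\lambda_j$. By the Cauchy--Binet formula, this is the sum of the squared moduli of all $2\times2$ minors of $M$. Keeping only the minors which contain the entry $\alpha$ gives
\[
\sqrt\eta\ge\|\alpha X-uv^{\mathsf T}\|_F\ge\frac{\alpha d}{\sqrt2}-\frac{d^2}4\ge d\left(\sqrt{\frac38}-\frac18\right)\ge\frac d3 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:atoms}]
Let $S_1,S_2,\dots$ be a basis of $V$, and let $\mathcal A_j$ be the partition into atoms of the span of $S_1,\dots,S_j$. Then $d(\mathcal A_0)=0$ and $\mathcal A_{j+1}=\mathcal A_j\wedge S_{j+1}$. If $d(\mathcal A_j)\le3\sqrt\eta$, Facts~\ref{fact:refine} and~\ref{fact:basic}(a) give
\[
d(\mathcal A_{j+1})\le(6+\sqrt2)\sqrt\eta\le1/2 .
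\]
Fact~\ref{fact:local} improves this to $d(\mathcal A_{j+1})\le3\sqrt\eta$. By induction $d(\calP)\le3\sqrt\eta$, and Fact~\ref{fact:basic}(d) bounds $q(\calP)$.
\end{proof}

\begin{fact}[Initial partition]\label{fact:init}
Let $0<q_*\le2^{-13}$. Draw $\lceil18(n+5)/q_*\rceil$ samples, let $V$ be their nullspace, and let $\calP_0$ be the partition into atoms of $V$. Then $\calP_0$ is valid, and $q(\calP_0)\le q_*$ with probability at least $0.99$.
\end{fact}

\begin{proof}
Every factor lies in $V$, so every atom lies in a factor. A set with $p(S)>q_*/18$ lies in $V$ with probability at most $e^{-(n+5)}$. By a union bound, $V$ contains no such set except with probability $2^ne^{-(n+5)}<0.01$. Apply Lemma~\ref{lem:atoms} with $\eta=q_*/18$.
\end{proof}

\section{An algorithm for the hidden cut problem}\label{sec:alg}

From here on, the algorithm and its analysis use only the classical distribution of the samples.

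\subsection{The synchronization subroutine}

The subroutine takes a partition $\calP$, an integer $k\ge1$, and a positive multiple $N$ of $K=2^k$. It labels the parts by elements of $G=\Z_2^k$.

\begin{algorithm}[$\mathsf{Sync}(\calP,k,N)$]\label{alg:sync}\leavevmode
\begin{enumerate}
\item Draw $N$ fresh samples $Y_{b,g}$, indexed by a block $b\in[N/K]$ and a position $g\in G$. Let $T_{b,g}=T_\calP(Y_{b,g})$.
\item For each $b$, let $U_b$ be the set of parts $A$ which belong to $T_{b,g}$ for exactly one $g$. Call this position $z_{b,A}$.
\item Draw independent uniform offsets $r_A\in G$ for $A\in\calP$. Set $w_{b,A}=z_{b,A}+r_A$ for $A\in U_b$.
\item For each $b$ and each ordered pair of distinct $A,B\in U_b$, form the equation
\[
x_A+x_B=w_{b,A}+w_{b,B}\qquad\text{with weight }1/|U_b| .
\]
Apply Fact~\ref{fact:gw} separately to the $k$ coordinates of this system, obtaining $x\in G^\calP$.
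\item Return the labeling $s=x+r$.
\end{enumerate}
\end{algorithm}

Thus $s_A=s_B$ exactly when the solver has recovered the relative offset $r_A+r_B$.

\begin{lemma}[No signal between factors]\label{lem:sound}
If $\calP$ is valid and $A,B\in\calP$ lie in different factors, then $\Pr[s_A=s_B]=1/K$.
\end{lemma}

\begin{proof}
Let $C$ be the factor containing $A$, and fix $h\in G$. For all $b$ and $g$, replace the restriction of $Y_{b,g}$ to $C$ by that of $Y_{b,g+h}$, leaving the other factors alone. Also add $h$ to the offset of every part inside $C$. By Fact~\ref{fact:basic}(b), this transformation preserves the joint distribution of the samples and offsets.

Since $\calP$ is valid, each part lies inside or outside $C$. The sets $U_b$ are therefore unchanged. For parts inside $C$, both the positions and the offset move by $h$; for other parts neither moves. Hence the system in Step 4 is unchanged, and with the same internal randomness the solver returns the same $x$. The output $s$ moves by $h$ on precisely the parts inside $C$. So the distribution of $s_A+s_B$ is invariant under adding any $h$, and is uniform.
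\end{proof}

We next show that $s$ is nearly constant on the odd parts of a fresh sample. For any labeling $s$ of $\calP$ and any $T\subseteq\calP$, define
\[
\cost(T,s)=\frac1{|T|}\,\big|\{(A,B)\in T^2:s_A\ne s_B\}\big|,\qquad\cost(\varnothing,s)=0 .
\]
Let $F(s)=\E_Y\cost(T_\calP(Y),s)$, with $s$ held fixed, and let $\widehat F(s)$ be the average cost on the $N$ samples of Step 1. Write $q=q(\calP)$ and $\Delta=\Delta(\calP)$, and let $m$ be the number of parts with $p(A)>0$.

\begin{fact}[Cost on the observed samples]\label{fact:emp}
If $K^3q\le2^{-10}$, then the output of Algorithm~\ref{alg:sync} satisfies $\E\widehat F(s)\le\Delta/32$.
\end{fact}

\begin{proof}
Call a block \emph{clean} if at most one of its sets $T_{b,g}$ is nonempty. Let $W=\sum_{b,g}|T_{b,g}|$, and let $W'$ be the same sum over blocks which are not clean. A sample contributes to $W'$ only if another sample in its block is nonempty. By independence,
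\[
\E W=N\Delta,\qquad\E W'\le N\Delta\cdot Kq .
\]
The equations of block $b$ have total weight at most $|U_b|\le\sum_g|T_{b,g}|$. In a clean block with nonempty set $T$, we have $U_b=T$ and all positions $z_{b,A}$ agree. The equations of that block then say $s_A=s_B$, so the weight violated by $x$ is exactly $\cost(T,s)$.

In particular, the assignment $x=r$ violates weight at most $W'$. Given the samples and offsets, Fact~\ref{fact:gw} and a sum over coordinates show that the solver violates expected weight at most $k\sqrt{2WW'}$. The samples in the other blocks have total cost at most $W'$, because $\cost(T,s)\le|T|$. By Cauchy--Schwarz,
\[
\E\widehat F(s)\le\frac{\E W'+k\sqrt{2\,\E W\,\E W'}}N\le\Delta\big(Kq+k\sqrt{2Kq}\big).
\]
Since $K\ge2$, $k\le K/2$ and $K^3q\le1$, the last bracket is at most $(1/4+1/\sqrt2)\sqrt{K^3q}\le1/32$.
\end{proof}

One sample can contain many odd parts, so the equations are far from independent. The next bound nevertheless has no dependence on the largest size of $T$, or on the number of labels.

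\begin{fact}[Cost on fresh samples]\label{fact:gen}
$\E\max_{s\in G^\calP}\big(F(s)-\widehat F(s)\big)\le4\sqrt{m\Delta/N}$.
\end{fact}

\begin{proof}
List the observed sets as $T_1,\dots,T_N$. First consider labelings $y\in\{\pm1\}^\calP$. For nonempty $T$,
\[
\cost(T,y)=\frac{|T|}2-\frac{u^2}{2|T|},\qquad u=\sum_{A\in T}y_A .
\]
This is a $1$-Lipschitz function of $u\in[-|T|,|T|]$, and it stays so when extended by zero to the real line. For $T=\varnothing$ use the zero function. Fact~\ref{fact:rad}(a), followed by (b) conditionally on the samples, gives
\begin{align*}
\E\max_y\big(F(y)-\widehat F(y)\big)
&\le\frac2N\,\E\max_y\sum_t\sigma_t\sum_{A\in T_t}y_A
=\frac2N\sum_{A\in\calP}\E\Big|\sum_t\sigma_t\one[A\in T_t]\Big|\\
&\le\frac2N\sum_{A\in\calP}\sqrt{Np(A)}\le2\sqrt{\frac{m\Delta}N}.
\end{align*}
Now let $\chi:G\to\{\pm1\}$ be a uniformly random function. For all $T$ and $s\in G^\calP$ we have $\cost(T,s)=2\E_\chi\cost(T,\chi\circ s)$. The maximum over $s$ is therefore at most twice the maximum over $y$.
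\end{proof}

\subsection{One round of merging}

\begin{algorithm}[$\mathsf{Merge}(\calP,k,N,R)$]\label{alg:merge}
Run $\mathsf{Sync}(\calP,k,N)$ independently $R$ times. Join two parts by an edge if they receive equal labels in at least $3R/4$ of the runs. Merge each connected component into one part, and return the resulting partition $\calP'$.
\end{algorithm}

\begin{lemma}[Merging]\label{lem:merge}
The output of Algorithm~\ref{alg:merge} has the following properties.
\begin{enumerate}
\item[(a)] If $\calP$ is valid, then $\calP'$ is valid except with probability $n^2e^{-kR/8}$.
\item[(b)] If $K^3q(\calP)\le2^{-10}$, then $\E\Delta(\calP')\le\frac38\Delta(\calP)+2^{11}m/N$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By Lemma~\ref{lem:sound}, two parts in different factors are joined with probability $\Pr[\mathrm{Bin}(R,1/K)\ge3R/4]$. For $k=1$ this is at most $e^{-R/8}$ by Hoeffding's inequality. For $k\ge2$ it is at most $2^RK^{-3R/4}\le2^{-kR/4}\le e^{-kR/8}$. Take a union bound over pairs.

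(b) Let $\pi$ label each part of $\calP$ by its component. We claim that every possible sample $Y$, with $T=T_\calP(Y)$, satisfies
\begin{equation}\label{eq:count}
|T_{\calP'}(Y)|\le2\cost(T,\pi).
\end{equation}
A new part is odd exactly when it contains an odd number of members of $T$. If $T$ lies in one component, no new part is odd, because $|T|$ is even. Otherwise, choose a component containing the most members of $T$, and let $\nu\ge1$ be the number of members outside it. Then $T$ meets at most $\nu+1\le2\nu$ components. Each member of $T$ is separated from at least $\nu$ others, so $\cost(T,\pi)\ge\nu$. This proves \eqref{eq:count}, and hence $\Delta(\calP')\le2F(\pi)$.

Let $s^1,\dots,s^R$ be the outputs of the runs. Parts in different components have unequal labels in more than $R/4$ runs, so $F(\pi)\le\frac4R\sum_iF(s^i)$. Facts~\ref{fact:emp} and~\ref{fact:gen} now give
\[
\E\Delta(\calP')\le8\,\E F(s^1)\le\frac\Delta4+32\sqrt{\frac{m\Delta}N}\le\frac\Delta4+\frac\Delta8+\frac{2^{11}m}N,
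\]
where the last step is the AM--GM inequality.
\end{proof}

\subsection{The full algorithm: proof of Theorem~\ref{thm:main}}

All parameters are fixed in advance. Put
\[
q_*=\min\{2^{-13},n\gamma\},\qquad D_j=2^{-j}nq_*,\qquad Q_j=\min\{q_*,\sqrt{D_j}\}.
\]
The numbers $D_j$ and $Q_j$ are the targets for $\Delta$ and $q$ after $j$ rounds. Let $L\ge0$ be the least integer with $D_L\le\gamma/100$. Since $D_0\le n^2\gamma$, we have $L=O(\log n)$. For $0\le j<L$, define:
\begin{itemize}
\item $k_j$, the largest integer with $8^{k_j}Q_j\le2^{-10}$;
\item $N_j$, the least multiple of $2^{k_j}$ which is at least $2^{14}\min\{1/\gamma,\,n/D_j\}$;
\item $R_j=\lceil8\ln(100n^2L)/k_j\rceil$.
\end{itemize}
Since $Q_j\le2^{-13}$ and $k_j=\lfloor(\log(1/Q_j)-10)/3\rfloor$, we have
\begin{equation}\label{eq:k}
k_j\ge\max\{1,\tfrac1{16}\log(1/Q_j)\}.
\end{equation}
For $j<L$ we have $\gamma/100<D_j\le nq_*$. It follows that both $1/q_*$ and $1/\sqrt{D_j}$ are at most $2^{13}\min\{1/\gamma,n/D_j\}$. As $2^{k_j}\le1/Q_j$, rounding up to a multiple of $2^{k_j}$ costs at most a factor of two. Therefore
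\begin{equation}\label{eq:round}
N_jR_j=O\!\left(\min\Big\{\frac1\gamma,\frac n{D_j}\Big\}\Big(1+\frac{\log n}{k_j}\Big)\right).
\end{equation}

\begin{algorithm}[Hidden cut algorithm]\label{alg:main}\leavevmode
\begin{enumerate}
\item Compute $\calP_0$ as in Fact~\ref{fact:init}.
\item For $j=0,\dots,L-1$, set $\calP_{j+1}=\mathsf{Merge}(\calP_j,k_j,N_j,R_j)$.
\item Output $\calP_L$.
\end{enumerate}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The measurement does not depend on the current partition, so all samples can be drawn at the start. The classical processing takes time polynomial in $n$ and the number of samples.

\emph{Validity.} The partition $\calP_0$ is valid. By Lemma~\ref{lem:merge}(a), each round destroys validity with probability at most $1/(100L)$. Thus all the $\calP_j$ are valid with probability at least $0.99$. This step does not use the promise.

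\emph{Progress.} Let $\calE_{-1}$ be the event $q(\calP_0)\le q_*$. For $0\le j<L$, let $\calE_j$ be the event that $\calE_{j-1}$ holds, $\calP_j$ is valid, and $q(\calP_j)\le Q_j$. We show by induction that
\begin{equation}\label{eq:progress}
\E\big[\Delta(\calP_j)\,\one_{\calE_{j-1}}\big]\le D_j\qquad(0\le j\le L).
\end{equation}
The case $j=0$ follows from $\Delta\le nq$. For the inductive step, condition on any history up to $\calP_j$ in which $\calE_j$ holds. Lemma~\ref{lem:merge}(b) applies by the choice of $k_j$. Each part with $p(A)>0$ is a proper subset of a factor, so Fact~\ref{fact:basic}(c) gives $m\le\min\{\Delta(\calP_j)/\gamma,\,n\}$. The conditional expectation of $\Delta(\calP_{j+1})$ is therefore at most
\[
\tfrac38\Delta(\calP_j)+\tfrac18\Delta(\calP_j)\quad\text{if }1/\gamma\le n/D_j,\qquad\qquad
\tfrac38\Delta(\calP_j)+\tfrac18D_j\quad\text{otherwise}.
\]
Which case applies depends only on $j$. In either case, \eqref{eq:progress} for $j$ and $\calE_j\subseteq\calE_{j-1}$ give $\E[\Delta(\calP_{j+1})\one_{\calE_j}]\le D_j/2$, as required.

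\emph{Success probability.} On $\calE_{j-1}$ we have $q(\calP_j)\le q(\calP_0)\le q_*$. So on this event, $q(\calP_j)>Q_j$ is possible only if $\sqrt{D_j}<q_*$ and $\Delta(\calP_j)>\sqrt{D_j}$. By \eqref{eq:progress} and Markov's inequality, the total probability of these failures is at most
\[
\sum_{j:\,\sqrt{D_j}<q_*}\sqrt{D_j}\le4q_*<0.01 .
\]
Markov's inequality also shows that $\calE_{L-1}$ and $\Delta(\calP_L)\ge\gamma$ occur together with probability at most $0.01$. Add the failure probabilities of $\calE_{-1}$ and of validity. With probability at least $0.96$, the event $\calE_{L-1}$ holds, $\calP_L$ is valid, and $\Delta(\calP_L)<\gamma$. By Fact~\ref{fact:basic}(c), no part of $\calP_L$ is then a proper subset of a factor, so $\calP_L=\calC$.

\emph{Number of copies.} Each sample uses two copies. Step 1 takes $O(n/q_*)=O(n+1/\gamma)$ samples. We sum \eqref{eq:round} over three ranges of rounds.
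\begin{itemize}
\item Rounds with $D_j\ge\log n$ cost $O(n\log n/D_j)$ each. This geometric series sums to $O(n)$.
\item There are $O(\log\log n)$ rounds with $1\le D_j<\log n$, each costing $O(\gamma^{-1}\log n)$.
\item The $i$-th round with $D_j<1$ has $Q_j\le2^{(1-i)/2}$, so $k_j=\Omega(i)$ by \eqref{eq:k}. Together these rounds cost $O\big(\gamma^{-1}\sum_{i\le L}(1+i^{-1}\log n)\big)=O(\gamma^{-1}\log n\log\log n)$.
\end{itemize}
This proves the general bound. If $\epsilon\le n^{-1/2-\kappa}$, then $Q_j\le n\gamma\le n^{-2\kappa}$, and so $k_j\ge\kappa(\log n)/8$ in every round. Each round then costs $O((1+1/\kappa)/\gamma)$, and Step 1 costs $O(1/\gamma)$. For constant $\kappa$ the total is $O(\epsilon^{-2}\log n)$.
\end{proof}

\section{The lower bound: proof of Theorem~\ref{thm:lower}}\label{sec:lower}

We prove the two terms separately, using a standard bound for state discrimination. If $\rho_1,\dots,\rho_H$ are equally likely and $\rho_i\preceq\Lambda$ for all $i$, then any measurement $\{M_i\}$ identifies the state with probability
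\begin{equation}\label{eq:disc}
\frac1H\sum_i\Tr(M_i\rho_i)\le\frac{\Tr\Lambda}H .
\end{equation}
Suppose that an algorithm using $t$ copies solves every balanced instance with probability at least $2/3$, where $\epsilon\le1/2$.

\begin{fact}\label{fact:log}
With $\ell=n/2-1$, we have $t\ge\ln(\ell/15)/(16\epsilon^2)$.
\end{fact}

\begin{proof}
Choose qubit states with $\ip{v_0}{v_1}=c$, where $c=1-2\epsilon^2\in[1/2,1)$, and let
\[
\ket\phi=\frac{\ket0\ket{v_0}^{\otimes\ell}+\ket1\ket{v_1}^{\otimes\ell}}{\sqrt2}.
\]
In any nontrivial bipartition of $\ket\phi$, the side without the first qubit has some size $i\ge1$. Its reduced state is the equal mixture of $\ket{v_0}^{\otimes i}$ and $\ket{v_1}^{\otimes i}$, with largest eigenvalue $(1+c^i)/2\le1-\epsilon^2$. Thus $\ket\phi$ satisfies the promise.

For $b\in\Z_2^\ell$, obtain $\ket{\psi_b}$ from $\ket\phi\otimes\ket\phi$ by exchanging the $(i+1)$-st qubits of the two factors whenever $b_i=1$. These are balanced instances with $2^\ell$ distinct cuts. Expanding in the first qubits of the two factors gives $\ip{\psi_0}{\psi_b}=(1+c^{2|b|})/2$.

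The exchanges form a representation of $\Z_2^\ell$. Decomposing $\ket{\psi_0}^{\otimes t}$ into its joint eigenspaces, we can write
\[
\ket{\Psi_b}:=\ket{\psi_b}^{\otimes t}=\sum_z(-1)^{b\cdot z}\sqrt{\mu(z)}\,\ket{e_z},
\]
where $\mu$ is a probability distribution on $\Z_2^\ell$, the sum runs over its support, and the $\ket{e_z}$ are orthonormal. The Fourier coefficients of $\mu$ are
\[
\sum_z\mu(z)(-1)^{b\cdot z}=\Big(\frac{1+c^{2|b|}}2\Big)^t=\E_{J\sim\mathrm{Bin}(t,1/2)}\,c^{2J|b|}.
\]
Hence $\mu$ is obtained by drawing $J$ and then independent bits $z_i$ with $\E(-1)^{z_i}=c^{2J}\ge\beta$, where $\beta=c^{2t}$.

By Cauchy--Schwarz, every $\ket{\Psi_b}\bra{\Psi_b}$ is dominated by
\[
\Lambda=\Big(\sum_z\sqrt{\mu(z)}\Big)\sum_z\sqrt{\mu(z)}\,\ket{e_z}\bra{e_z}.
\]
So \eqref{eq:disc} bounds the average success probability by $\big(\sum_z\sqrt{2^{-\ell}\mu(z)}\big)^2$. Let $Z$ be the set of strings with $\sum_i(-1)^{z_i}\ge\ell\beta/2$. By Hoeffding's inequality, both $2^{-\ell}|Z|$ and $1-\mu(Z)$ are at most $e^{-\ell\beta^2/8}$. Applying Cauchy--Schwarz separately on $Z$ and its complement gives
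\[
\frac23\le\Big(\sqrt{2^{-\ell}|Z|}+\sqrt{1-\mu(Z)}\Big)^2\le4e^{-\ell\beta^2/8}.
\]
Therefore $\ell c^{4t}\le8\ln6<15$. The claim follows from $c\ge e^{-4\epsilon^2}$.
\end{proof}

For the other term we use Haar-random factors, as Jones and Montanaro do for the decision problem.

\begin{fact}\label{fact:haar}
$t=\Omega(n/\log n)$.
\end{fact}

\begin{proof}
Choose one of the $H=\frac12\binom n{n/2}$ balanced cuts uniformly, and put independent Haar-random states on its sides. By \cite[Lemma 5]{JM}, with probability $1-o(1)$ every nontrivial reduced state of either factor has largest eigenvalue at most $3/4$. The promise then holds, so the algorithm succeeds with probability at least $2/3-o(1)$.

For a fixed cut, the averaged $t$-copy input is maximally mixed on a tensor product of two symmetric subspaces, each of dimension at least $2^{nt/2}/t!$. It is therefore dominated by $(t!)^22^{-nt}I$. Now \eqref{eq:disc} gives $(t!)^2\ge(2/3-o(1))H$, so $t\log t=\Omega(n)$.
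\end{proof}

Facts~\ref{fact:log} and~\ref{fact:haar} together prove Theorem~\ref{thm:lower}.

\section{Testing and state-preparation queries}\label{sec:cor}

\begin{proof}[Proof of Corollary~\ref{cor:test}]
Run Algorithm~\ref{alg:main}, and report a cut if the output has at least two parts. The output is valid with probability at least $0.99$ on every pure state. If the state has a product cut, every valid partition has at least two parts. If the state is $\epsilon$-far from having one, it satisfies the promise with $\calC=\{[n]\}$, and Theorem~\ref{thm:main} applies.
\end{proof}

For Corollary~\ref{cor:query}, observe that most samples have no odd part and can be skipped by amplitude amplification. A sample can be prepared coherently with two queries. Given an efficiently decidable event of probability $a=\sin^2\theta$, where $\theta\in[0,\pi/2]$, we use two procedures of Brassard, H{\o}yer, Mosca and Tapp \cite{BHMT}.
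\begin{itemize}
\item \emph{Search.} If $a>0$, one can draw a sample conditioned on the event with $O(1/\sqrt a)$ expected queries, without knowing $a$. The conditional distribution is exact, since Grover iterations only rescale the component on which the event holds.
\item \emph{Estimation.} Phase estimation of the Grover iterate, followed by a median, finds $\theta$ to additive error $\tau$ with probability $1-\zeta$ using $O(\tau^{-1}\log(1/\zeta))$ queries.
\end{itemize}

\begin{proof}[Proof of Corollary~\ref{cor:query}]
If $q_*=2^{-13}$, run Step 1 of Algorithm~\ref{alg:main} unchanged, with $O(n)$ queries. Otherwise $q_*=n\gamma$; put $\eta=q_*/18$ and start from $V=\Z_2^n$. Search for a sample $Y\notin V^\perp$, making $O(\log n)$ attempts of $O(1/\sqrt\eta)$ queries each. If one is found, replace $V$ by $V\cap Y^\perp$ and repeat; otherwise stop.

There are at most $n+1$ searches. With suitable constants, each fails with probability at most $0.01/(n+1)$ when $\Pr[Y\notin V^\perp]>\eta$. So with probability at least $0.99$, the final $V$ has $p(S)\le\eta$ for all $S\in V$. It also contains every factor. By Lemma~\ref{lem:atoms}, its atoms satisfy the conclusion of Fact~\ref{fact:init}. The cost is $O(n\log n/\sqrt\eta)=O(\epsilon^{-1}\sqrt n\log n)$.

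Round $j$ uses only the sets of odd parts of $M_j=N_jR_j$ samples. Write $q(\calP_j)=\sin^2\theta$ and $\zeta=1/(100L)$. Obtain an estimate $\widehat\theta\in[0,\pi/2]$ within $\zeta/\sqrt{M_j}$ of $\theta$, with failure probability $\zeta$. Toss $M_j$ coins of bias $\sin^2\widehat\theta$. For each head, search for a sample with $T\ne\varnothing$; for each tail, record $T=\varnothing$.

With the exact bias, this would reproduce the required distribution. The two distributions of coin sequences have Bhattacharyya coefficient $\cos^{M_j}(\theta-\widehat\theta)$. When the estimate is accurate, their total variation distance is therefore at most $\sqrt{M_j}\,|\theta-\widehat\theta|\le\zeta$. Over all rounds, we can couple the simulation to the one with exact biases, with failure probability at most $2L\zeta=0.02$.

By \eqref{eq:round}, the estimations cost $\epsilon^{-1}\mathrm{polylog}(n)$ queries in total. With exact biases, the searches of round $j$ have expected cost $O(M_j\sqrt{q(\calP_j)})$ given $\calP_j$. Count this cost only on $\calE_{j-1}$. By $q\le\Delta$, Jensen's inequality, \eqref{eq:round} and \eqref{eq:progress}, the expected total is
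\[
O\Big(\sum_jM_j\sqrt{D_j}\Big)=O\Big(\log n\sum_j\min\Big\{\frac{\sqrt{D_j}}\gamma,\frac n{\sqrt{D_j}}\Big\}\Big)=O\Big(\sqrt{\frac n\gamma}\,\log n\Big),
\]
because the summands decay geometrically on both sides of $D_j=n\gamma$. Abort if the searches exceed $100$ times this bound. By Markov's inequality, an abort occurs together with $\calE_{L-1}$ with probability at most $0.01$. The overall success probability is at least $0.96-0.02-0.01>0.9$.
\end{proof}

\section{Discussion and open questions}\label{sec:disc}

For small $\epsilon$, hidden cuts need asymptotically fewer copies than general Abelian StateHSP instances with the same parameters. The proof uses two properties which the general problem lacks: a subspace of approximate cuts forces an approximate factorization over its atoms, and distinct factors produce independent outcomes. Neither depends on the local dimension. The copy bounds of Theorem~\ref{thm:main} thus hold for $n$ systems of any finite dimensions, with local SWAP tests in place of Bell measurements.

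Logarithmic gaps remain between Theorems~\ref{thm:main} and~\ref{thm:lower}. We have not improved the $O(n)$ bound at constant $\epsilon$, and we do not know whether the factor $\log\log n$ is needed near $\epsilon=n^{-1/2}$. One way to remove it might be to reuse samples across rounds, which would require a version of Fact~\ref{fact:gen} for partitions that depend on the samples.

It is also open whether the term $\sqrt n/\epsilon$ in Corollary~\ref{cor:query} is necessary. Finally, both stages of the algorithm use the exactness of the cut. The question of finding a cut with constant nonzero entanglement, raised in \cite{BGW}, is not addressed by our argument.

\end{document}
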